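# The Fine-Grid Limit of Approximate Circulant Embedding in $[0,1]^d$

Claude

*Autonomous unpublished manuscript*

When a circulant embedding has negative eigenvalues, it is common to set them to zero. We identify the field that is then simulated, in the limit where the grid spacing $1/n$ tends to zero and the embedding box is fixed. The covariance function is assumed smooth away from the origin, with bounded derivatives at large lags. Suppose first that it is even in each coordinate and that its normal derivative does not vanish identically on any face of the box. Then a field of fractal index $\alpha$ is replaced by one of index $\min(\alpha,1)$. Some standard estimators of $\alpha$ detect the change and others do not. Suppose instead that the covariance differs on opposite faces and that the embedding has odd order. Then the sum of the discarded eigenvalues, relative to the trace, diverges like $(\log n)^r$ for an explicit integer $r$. When $r=d$, as happens for standard obliquely anisotropic models in the plane, the variance-corrected output converges to white noise. For the isotropic powered exponential covariance with $1<\alpha<2$, the limit of the first-difference estimator is also found when the box grows with $n$. Finally, a smooth taper is shown to restore the correct roughness without requiring a large box.

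**Key Words:** Anisotropy; Fast Fourier transform; Fractal dimension; Negative eigenvalues; Variogram.

## 1. INTRODUCTION

Let $X$ be a zero mean stationary Gaussian field on $\mathbb R^d$ with covariance function $\gamma$, where $\gamma(0)=1$. Suppose that realizations are wanted on the grid

$$\{j/n:\ j\in\mathbb Z^d,\ 0\le j_l\le n-1,\ 1\le l\le d\}.\tag{1.1}$$

Circulant embedding (Davies and Harte 1987; Dietrich and Newsam 1993; Wood and Chan 1994) restricts $\gamma$ to a box $[-L,L]^d$, extends it periodically, and diagonalizes the resulting block circulant matrix $C$. The method is exact if $C$ is nonnegative definite. For the remaining case, Wood and Chan (1994, sec. 4) proposed replacing the negative eigenvalues by zero and rescaling. We call this the *approximate procedure*. It is offered by standard software, for example the NAG routine G05ZNF.

Wood and Chan developed their method in order to test estimators of fractal dimension. It is therefore natural to ask whether the approximate procedure produces surfaces of the right fractal dimension, and more generally which field it produces on a fine grid. We have not found either question in the literature.

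Most of the existing theory concerns exactness. Dietrich and Newsam (1997) gave conditions for it on the line, and Wood (1995) studied when a truncated covariance function is valid on the circle. For Matérn covariances, Graham, Kuo, Nuyens, Scheichl, and Sloan (2018) proved that $L$ of order $\log n$ suffices.

A second line of work modifies $\gamma$ at lags that are not needed. See Stein (2002), Gneiting, Ševčíková, Percival, Schlather, and Jiang (2006), Helgason, Pipiras, and Abry (2014), and Bachmayr, Cohen, and Migliorati (2018). These authors recognized that negative eigenvalues come from the lack of smoothness of the periodic extension. The work closest to ours is that of Bachmayr, Graham, Nguyen, and Scheichl (2020). They separated the singularity at the origin from the one on the boundary of the box, and so obtained upper bounds for the eigenvalues of exact Matérn embeddings. We borrow this separation.

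For the approximate procedure itself, the available results bound the error in terms of the negative eigenvalues, after these have been computed (Wood and Chan 1994; Lord, Powell, and Shardlow 2014, sec. 6.5; Coeurjolly and Porcu 2018). They do not determine how the bound behaves as $n\to\infty$, or how rough the output is.

We find that discarding the negative eigenvalues copies the boundary singularity to the origin. A corner in the periodic extension becomes a Brownian component of the output. A jump becomes a logarithmically correlated component, whose variance is unbounded. The first effect can distort estimates of fractal dimension even when the error variance tends to zero.

Section 2 explains the mechanism on the line, and Section 3 gives the main results for a fixed box. Section 4 treats growing boxes, Section 5 describes a remedy, and Section 6 gives examples. The proofs are collected in Section 7.

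## 2. THE ONE-DIMENSIONAL CASE

Let the order $m\ge 2n$ of the circulant be even, and put $\delta=1/n$ and $L=m/(2n)$. Write the eigenvalues of $C$ as $m\,a(k)$, $-m/2<k\le m/2$. Then $\gamma(t)=\sum_k a(k)\cos(\pi kt/L)$ for $t\in\delta\mathbb Z$ with $|t|\le L$.

Apart from a constant factor, the approximate procedure generates a process $Y_n$ in which $a(k)$ is replaced by $a_+(k)$, where $a_\pm=\max(\pm a,0)$. Since $2a_+=a+|a|$,

$$E\{Y_n(\delta)-Y_n(0)\}^2=1-\gamma(\delta)+\sum_k|a(k)|\{1-\cos(\pi k\delta/L)\}.\tag{2.1}$$

The sum cannot increase if $|a(k)|$ is replaced by $\pm(-1)^ka(k)$, and multiplication by $(-1)^k$ corresponds to translation by $L$. Hence, for any $\gamma$,

$$E\{Y_n(\delta)-Y_n(0)\}^2\ \ge\ 1-\gamma(\delta)+|\gamma(L)-\gamma(L-\delta)|.\tag{2.2}$$

If $\gamma'(L)\ne0$, the last term is of order $\delta$, as it would be for Brownian motion. The target value $2\{1-\gamma(\delta)\}$ may be much smaller. The corner of the periodic extension at $t=L$ contributes a term of order $(-1)^kk^{-2}$ to $a(k)$, and the absolute value in (2.1) removes the alternating sign.

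Two features are new when $d>1$. The corner occupies a whole face of the box, and the periodic extension need not be continuous.

## 3. MAIN RESULTS

### 3.1 Notation

We use the same $n$ and $m$ in every coordinate, with $\delta=1/n$ and $L=m/(2n)\ge1$. Throughout this section $L$ is fixed and $n\to\infty$. Let $I_m=\{k\in\mathbb Z^d:-m/2<k_l\le m/2\}$. The eigenvalues of $C$ are $m^da(k)$, where

$$a(k)=m^{-d}\sum_{j\in I_m}\gamma(j/n)\exp(-2\pi i\,j^Tk/m),\qquad k\in I_m.\tag{3.1}$$

We call $\gamma$ *even* if it is even in each coordinate separately, and in that case we take $m$ even. For uneven $\gamma$, Wood and Chan give two options:

(a) take $m$ odd;

(b) take $m$ even, and omit from (3.1) the terms in which some $j_l=m/2$.

Let $Y_n$ be a zero mean Gaussian field with covariance function $\Gamma_n$, where

$$\Gamma_n(t)=\sum_{k\in I_m}a_+(k)\cos(\pi k^Tt/L),\qquad \nu_n=\sum_{k\in I_m}a_-(k)=\Gamma_n(0)-1 .\tag{3.2}$$

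The output of the procedure is $\rho Y_n$ restricted to (1.1). Wood and Chan propose two values of $\rho$. The choice $\rho_1=(1+\nu_n)^{-1}$ minimizes their error variance, giving $\sigma^2(\rho_1)=\nu_n/(1+\nu_n)$. The choice $\rho_2=(1+\nu_n)^{-1/2}$ gives the correct marginal variance.

Write $v(t)=2\{1-\gamma(t)\}$ and $v_n(t)=E\{Y_n(t)-Y_n(0)\}^2$. At a *grid lag*, meaning a point $t\in\delta\mathbb Z^d\cap(-1,1)^d$, we have

$$v_n(t)=v(t)+2\sum_k a_-(k)\{1-\cos(\pi k^Tt/L)\}=\tfrac12v(t)+\sum_k|a(k)|\{1-\cos(\pi k^Tt/L)\}.\tag{3.3}$$

We use two assumptions.

**(A1)** $\gamma$ is continuous, and infinitely differentiable on $\mathbb R^d\setminus\{0\}$. Each derivative is bounded on $\|t\|\ge1$.

**(A2)** $1-\gamma(t)\sim\|Bt\|^\alpha$ as $t\to0$, for some nonsingular matrix $B$ and some $0<\alpha\le2$.

Under (A2), the graph of $X$ has fractal dimension $d+1-\alpha/2$, and $\alpha$ is called the fractal index.

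A *filter* is a nonzero, finitely supported real array $(p_j)_{j\in\mathbb Z^d}$ with sum zero. Let $V(u)$ be the average of $\{\sum_jp_jY_n(t+u\delta j)\}^2$ over all $t$ for which the points involved lie in (1.1). Put

$$\hat\alpha_p=\log_2\{V(2)/V(1)\}.\tag{3.4}$$

This is the two-scale form of the estimators of Constantine and Hall (1994), Kent and Wood (1997), and Chan and Wood (2000). It is unaffected by $\rho$.

The $l$th *marginal* of $p$ is the sequence $i\mapsto\sum_{j:j_l=i}p_j$. We call $p$ *balanced* if all its marginals vanish. Differences along a line are not balanced. The square increment of Chan and Wood (2000), with weights $1,-1,1,-1$ around a grid square, is balanced.

For a function $\phi$ on a cube, let $\hat\phi(k)$ be its Fourier coefficients, and put $\|\phi\|_*=\sum_k|\hat\phi(k)|$. For a function of no variables this is the absolute value.

### 3.2 Even Covariance Functions

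Let $\beta_l$ be the norm $\|\cdot\|_*$ of the restriction of $\partial_l\gamma$ to the face $t_l=L$ of the box. It is positive unless this restriction vanishes identically. When $d=1$ it equals $|\gamma'(L)|$.

**Proposition 1.** *Suppose that $\gamma$ is even and satisfies (A1).*

1. *The Fourier coefficients of $\gamma$ on $[-L,L]^d$ are absolutely summable, and $\Gamma_n$ converges uniformly to $\Gamma(t)=\sum_{k\in\mathbb Z^d}\hat\gamma_+(k)\cos(\pi k^Tt/L)$.*

2. *Put $\epsilon(t)=\|t\|^2\log^2\|t\|$. There are constants $K$ and $t_0>0$, independent of $n$, such that for all grid lags with $0<\|t\|\le t_0$,*

$$\max\Big\{v(t),\ \sum_l\beta_l|t_l|-K\epsilon(t)\Big\}\le v_n(t)\le v(t)+\sum_l\beta_l|t_l|+K\epsilon(t).\tag{3.5}$$

3. *Suppose also that (A2) holds and every $\beta_l>0$. Let $Y$ be a continuous zero mean Gaussian field with covariance function $\Gamma$. Its graph over $[0,1]^d$ almost surely has Hausdorff dimension*

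$$d+1-\tfrac12\min(\alpha,1).$$

*If $\alpha>1$, then as $h\downarrow0$ the finite-dimensional distributions of $h^{-1/2}\{Y(ht)-Y(0)\}$ converge to those of $\sum_l\beta_l^{1/2}W_l(t_l)$, where the $W_l$ are independent two-sided standard Brownian motions.*

Thus the limit is never smoother than Brownian motion. When $\alpha>1$, its fine structure consists of ridges parallel to the axes, even if the target is isotropic. Estimators react to these ridges in different ways.

**Proposition 2.** *Suppose that $\gamma$ is even, that (A1) and (A2) hold, and that every $\beta_l>0$.*

1. *If $p$ is not balanced and $\alpha\ne1$, then $\hat\alpha_p\to\min(\alpha,1)$ in probability.*
2. *If $p$ is balanced and $\alpha<2$, then $\hat\alpha_p\to\alpha$ in probability.*

For $1<\alpha<2$, a simulation study based on the approximate procedure would therefore find the square increment estimator consistent and transect estimators inconsistent. The difference would be due to the simulator alone.

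When $\alpha\le1$ the fractal dimension is correct. In two or more dimensions the output can nevertheless be distinguished from the target using a single realization.

**Proposition 3.** *Let $d\ge2$. Suppose that $\gamma$ is even, that (A1) and (A2) hold, that $\beta_1>0$, and that $\partial_1^2\gamma(t)=O(\|t\|^{\alpha-2})$ as $t\to0$. For $\rho=1$, $\rho_1$ or $\rho_2$, the total variation distance between the laws of $\rho Y_n$ and $X$ on (1.1) tends to 1.*

### 3.3 Uneven Covariance Functions

Let $\Delta_l$ be the operator that takes the value of a function on the face $t_l=L$ minus its value on the face $t_l=-L$. For $S\subseteq\{1,\dots,d\}$, put $\Delta_S=\prod_{l\in S}\Delta_l$. Then $\Delta_S\gamma$ is a function of the coordinates outside $S$. Define

$$r=\max\{|S|:\ \Delta_S\gamma\not\equiv0\}.$$

Thus $r\ge1$ exactly when the periodic extension is discontinuous. Since $\gamma(-t)=\gamma(t)$, the value $r=d$ is impossible for odd $d$. We show in Section 6 that the typical value is $2\lfloor d/2\rfloor$. For $|S|=r$, put

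$$F_S(t)=\sum_k|\widehat{\Delta_S\gamma}(k)|\cos\Big(\pi\sum_{l\notin S}k_lt_l/L\Big),\qquad \kappa=\frac1{2\pi^r}\sum_{|S|=r}\|\Delta_S\gamma\|_* .$$

**Proposition 4.** *Suppose that (A1) holds and $r\ge1$. Suppose either that option (a) is used, or that option (b) is used and $r=d$.*

1. *Uniformly over grid lags,*

$$\Gamma_n(t)=\frac1{2\pi^r}\sum_{|S|=r}F_S(t)\prod_{l\in S}\log\min\big(n,|t_l|^{-1}\big)+O\{(\log n)^{r-1}\}.\tag{3.6}$$

*In particular $\nu_n\sim\kappa(\log n)^r$, where $0<\kappa<\infty$. Hence $\sigma^2(\rho_1)\to1$, and the variance of $\rho_1Y_n$ tends to 0.*

2. *If $r=d$, the values of $\rho_2Y_n$ at grid points converging to finitely many distinct locations converge in law to independent $N(0,1)$ variables.*

3. *Let $p$ be the first difference along axis $l$, where $l\in S$ for some $S$ with $|S|=r$ and $\Delta_S\gamma\not\equiv0$. Then $\hat\alpha_p$ converges in probability to $\log_2(4/3)$ under option (a), and to 1 under option (b).*

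The limits in part 3 depend only on the option chosen, and carry no information about $\gamma$.

## 4. GROWING EMBEDDINGS

In practice $L$ may be increased with $n$. We examine this for the covariance function used by Wood and Chan,

$$\gamma(t)=\exp(-c\|t\|^\alpha),\qquad c>0,\quad 1<\alpha<2.\tag{4.1}$$

Let $m=m_n\ge2n$ be any sequence of even integers. Write $\beta$ for the common value of the $\beta_l$ at $L=m/(2n)$, and put $\tau_n=\beta n^{\alpha-1}/c$. Define

$$s(\theta)=8\,\Gamma(1+\alpha)\sin(\pi\alpha/2)\,\sin^2(\theta/2)\sum_{i\in\mathbb Z}|\theta+2\pi i|^{-1-\alpha},$$

where $\Gamma(1+\alpha)$ denotes the gamma function. Up to a constant factor, $s$ is the spectral density of fractional Gaussian noise.

**Proposition 5.** *Assume (4.1), suppose that $\tau_n\to\tau\in[0,\infty]$, and let $p$ be the first difference along an axis.*

1. *If $\tau=\infty$, then $\hat\alpha_p\to1$ in probability. If $\tau<\infty$, then*

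$$\hat\alpha_p\to\log_2\frac{2^{1+\alpha}+b_2}{2+b_1}\quad\text{in probability},\tag{4.2}$$

*where $b_u=u\tau$ for $d\ge2$, and for $d=1$*

$$b_u=\frac1\pi\int_0^\pi\frac{\sin^2(u\theta/2)}{\sin^2(\theta/2)}\{\tau-s(\theta)/2\}_+\,d\theta .$$

2. *For $d\ge2$, the estimator is consistent if and only if $\tau=0$. For $d=1$, it is consistent if and only if $\tau\le s(\pi)/2$, and this holds if and only if the proportion of negative eigenvalues of $C$ tends to zero.*

3. *There are constants $K$ and $q$, depending only on $c$, $\alpha$ and $d$, such that $\beta\ge c\alpha e^{-cL^\alpha}$ and $\max(\beta,\nu_n)\le KL^qe^{-cL^\alpha}$.*

By part 3, the transition occurs at $cL^\alpha\approx(\alpha-1)\log n$ in every dimension. If, for example, $cL^\alpha\sim\frac12(\alpha-1)\log n$, then $\sigma^2(\rho_1)$ decreases like a power of $n$ while $\hat\alpha_p\to1$. A small error variance is therefore no guarantee of correct roughness. On the line, part 2 shows that the proportion of negative eigenvalues is the appropriate diagnostic. We have not treated growing boxes for uneven covariance functions.

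## 5. A MODIFIED SIMULATION PROCEDURE

Smooth tapers are known to give exact embeddings, for suitable $\gamma$, once $L$ is large enough (Bachmayr et al. 2018, 2020; see also Helgason et al. 2014). They are also useful when $L$ is too small for exactness. Fix any $L>1$.

**Step 1.** Choose an even, infinitely differentiable function $w$ with compact support in $(-L,L)^d$, equal to 1 on $[-1,1]^d$.

**Step 2.** Compute (3.1) with $\gamma w$ in place of $\gamma$, taking $m$ of either parity.

**Step 3.** Set any negative eigenvalues to zero and simulate as usual.

**Proposition 6.** *Suppose that $\gamma$, even or not, satisfies (A1). For the modified procedure, $\sum_ka_-(k)\|k\|^N$ is bounded in $n$ for every $N\geq0$, and $v_n(t)=v(t)+O(\|t\|^2)$ uniformly over $n$ and grid lags. If (A2) holds with $\alpha<2$, then $\hat\alpha_p\to\alpha$ in probability for every filter $p$.*

The procedure is still approximate, but the field that it adds to $X$ is smooth, uniformly in $n$.

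## 6. EXAMPLES

### 6.1 Geometric Anisotropy

Let $A$ be positive definite and let

$$\gamma(t)=\int_0^\infty\exp(-y\,t^TAt)\,\mu(dy),\tag{6.1}$$

where $\mu$ is a probability measure on $(0,\infty)$. This class contains the Matérn, Cauchy and powered exponential models. Differentiation under the integral gives (A1). If $A$ is diagonal, then $\gamma$ is even and every $\beta_l>0$.

For $d=2$, we have $r=2$ if and only if $A_{12}\ne0$, and then

$$\kappa=\pi^{-2}|\gamma(L,L)-\gamma(L,-L)|.$$

In general, $r=2\lfloor d/2\rfloor$ for Lebesgue almost every $A$. To see this, take $S$ of that size and suppose first that all off-diagonal entries of $A$ are negative. At the origin, $\Delta_S\gamma$ is a mixture of positive multiples of

$$\sum_{e\in\{-1,1\}^S}\Big(\prod_{l\in S}e_l\Big)\exp\Big(2yL^2\sum_{l<i;\ l,i\in S}|A_{li}|e_le_i\Big).$$

Expand the exponential, as in Griffiths (1967). Every monomial makes a nonnegative contribution, and those corresponding to perfect matchings of $S$ make a positive one. So $\Delta_S\gamma(0)>0$. This quantity is real analytic in $A$, and hence nonzero for almost every $A$.

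### 6.2 Orders of Magnitude

The figures here are evaluations of the preceding formulas, not simulation results. In (4.1), take $d=1$, $\alpha=1.5$, $c=1$, $n=2^{16}$ and $m=4n$. Then $\tau_n\approx32$, while the critical value is $s(\pi)/2\approx0.47$. The limit (4.2) at this value of $\tau$ is about 1.02. With $c=100$, as in the examples of Wood and Chan, $\tau_n$ is negligible for every feasible $n$. The effect matters when the range of dependence is comparable with the box.

The convergence to white noise in Proposition 4 is only logarithmic, but the increments are affected much sooner. For $d=r=2$ under option (a), the proof shows that the mean square difference of $Y_n$ between neighbors is asymptotic to $4\kappa\log n$. Under (A2), the target value is of order $n^{-\alpha}$.

## 7. PROOFS

We rescale the box to $Q=[-\frac12,\frac12]^d$ by $x=t/(2L)$, and use $\Delta_l$ for the faces of $Q$ also. The letter $K$ denotes constants independent of $n$, and $\langle k\rangle=\max(1,|k|)$ for integers $k$. For $f$ defined on $Q$, put

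$$Df(k)=m^{-d}\sum_{j\in I_m}f(j/m)\exp(-2\pi i\,j^Tk/m),$$

and use the same notation for functions of fewer variables. Option (b) is treated separately in the proof of Proposition 4. If $f$ has a continuous periodic extension and $\|f\|_*<\infty$, then

$$Df(k)=\sum_{h\in\mathbb Z^d}\hat f(k+mh).\tag{7.1}$$

Except in the proof of Proposition 5, we fix an even smooth function $w$ with compact support in $(-L,L)^d$, equal to 1 near the origin. We put

$$f_0(x)=(\gamma w)(2Lx),\qquad f_1(x)=\{\gamma(1-w)\}(2Lx),\qquad a_0=Df_0,\qquad a_1=Df_1.$$

Then $a=a_0+a_1$, both terms are real, and $f_1$ is smooth on $Q$.

**Lemma 1.** *Under (A1), $\|f_0\|_*<\infty$, and for every $N$ there is a $K$ such that $(a_0)_-(k)\le K(1+\|k\|)^{-N}$ on $I_m$. Consequently $\sum_k|a_0(k)|\le K$, and for small grid lags*

$$\sum_k|a_0(k)|\{1-\cos(\pi k^Tt/L)\}=\tfrac12v(t)+O(\|t\|^2).\tag{7.2}$$

**Proof:** Let $\psi$ be a smooth, compactly supported covariance function with $\psi(0)=1$, and put $\psi_R(t)=\psi(t/R)$ for $R\ge1$. The product $\gamma\psi_R$ is an integrable covariance function, so its Fourier transform is nonnegative. Write

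$$\gamma w=\gamma\psi_R+\gamma w(1-\psi_R)-\gamma(1-w)\psi_R .$$

The transform of the second term is $O(R^{-1})$. The third term is supported on a set of volume $O(R^d)$, and by (A1) each of its derivatives is bounded uniformly in $R$. Its transform at $\pi k/L$ is therefore $O(R^d\|k\|^{-M})$ for every $M$. Taking $R=\|k\|^N$ and $M=N(d+1)$ gives $\hat f_0(k)\ge-K(1+\|k\|)^{-N}$.

The negative parts of the $\hat f_0(k)$ are thus summable. The Fejér means of $f_0$ at the origin converge, so the positive parts are summable too. The bound on $(a_0)_-$ now follows from (7.1), with $N>d$. The remaining assertions follow from $|a_0|=a_0+2(a_0)_-$ and Fourier inversion. □

The next lemma uses the classical device of subtracting polynomials that match the boundary behavior (Lanczos 1966).

**Lemma 2.** *Let $f$ be smooth on $Q$, with all derivatives of order at most $3d$ bounded by $N$.*

1. *If $\Delta_lf=0$ for all $l$, then $|\hat f(k)|$ and, for $k\in I_m$, $|Df(k)|$ are at most $KN\prod_l\langle k_l\rangle^{-2}$. Also $\sum_{k\in I_m}|Df(k)-\hat f(k)|\le\sum_{k\notin I_m}|\hat f(k)|\le KN/m$.*

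2. *Let $f$ and $m$ be even. Put $g_l=\Delta_l\partial_lf$, and let $k'$ denote $k$ with $k_l$ deleted. For $k\in I_m$ with $k_l\ne0$,*

$$Df(k)=\frac{(-1)^{k_l}Dg_l(k')}{4m^2\sin^2(\pi k_l/m)}+O\Big(N\langle k_l\rangle^{-3}\prod_{i\ne l}\langle k_i\rangle^{-2}\Big).\tag{7.3}$$

*For $x\in m^{-1}\mathbb Z^d$ with $0<\|x\|\le\frac12$,*

$$\sum_{k\in I_m}|Df(k)|\{1-\cos(2\pi k^Tx)\}=\tfrac12\sum_l\|g_l\|_*|x_l|+O(N\|x\|^2\log^2\|x\|).\tag{7.4}$$

**Proof:** Integrate by parts twice in each coordinate with $k_l\ne0$. In each coordinate the first boundary term vanishes, which gives the bound on $\hat f$. If in addition $\Delta_l\partial_lf=0$, a third integration improves the $l$th factor to $\langle k_l\rangle^{-3}$. Both bounds are preserved by the sum in (7.1), and part 1 follows.

The improved bound applies to $f-\frac12x_l^2g_l$. The Fourier coefficients of $\frac12x_l^2$ are $(-1)^{k_l}/(2\pi k_l)^2$ for $k_l\neq0$. Summing them as in (7.1) gives (7.3).

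For (7.4), expand $\prod_l\{1+(e^{i\theta_l}-1)\}$ to obtain

$$1-\cos\Big(\sum_l\theta_l\Big)=\sum_l(1-\cos\theta_l)+O\Big\{\sum_{l<i}\min(1,|\theta_l|)\min(1,|\theta_i|)\Big\}.$$

For $0<y\le\frac12$, we have $\sum_k\langle k\rangle^{-2}\min(1,|k|y)=O(y|\log y|)$ and $\sum_k\langle k\rangle^{-3}\min(1,k^2y^2)=O(y^2|\log y|)$. So the cross terms above, and the remainder in (7.3), contribute only to the error in (7.4). Finally, Parseval's identity for the indicator of an interval gives

$$\sum_{k_l\ne0}\frac{1-\cos(2\pi k_lx_l)}{4m^2\sin^2(\pi k_l/m)}=\tfrac12|x_l|(1-|x_l|).$$

By part 1, $\sum_{k'}|Dg_l(k')|=\|g_l\|_*+O(N/m)$, and $1/m\le\|x\|$. □

**Lemma 3.** *Consider a zero mean stationary Gaussian field on the discrete torus $(\mathbb Z/m\mathbb Z)^q$, with symmetric spectral masses $\mu(k)$. If $V$ is the average of its squares over $M$ distinct sites, then*

$$\operatorname{var}(V)/(EV)^2\le2(m^q/M)\max_k\mu(k)/EV.$$

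**Proof:** Let $R$ be the covariance function. Then $\operatorname{var}(V)\le2M^{-1}\sum_hR(h)^2=2M^{-1}m^q\sum_k\mu(k)^2$, while $EV=\sum_k\mu(k)$. □

**Proof of Proposition 1:** By Lemmas 1 and 2, $\|f_0+f_1\|_*<\infty$. Then (7.1) gives $\sum_{k\in I_m}|a(k)-\hat\gamma(k)|\to0$, which proves part 1.

For $f=f_1$, evenness gives $g_l=4L\,\partial_l\gamma|_{t_l=L}$. The main term of (7.4) is therefore $\sum_l\beta_l|t_l|$. Substitute $|a_1|-|a_0|\le|a|\le|a_1|+|a_0|$ into the second form of (3.3), and apply (7.2) and (7.4). This gives both bounds in (3.5) that involve the $\beta_l$. The first form of (3.3) gives $v_n\ge v$.

By part 1, the variogram of $Y$ satisfies (3.5) for all small $t$. Under the assumptions of part 3 it has exact order $\|t\|^{\min(\alpha,1)}$, so $Y$ has a continuous version. If the variogram of a continuous stationary Gaussian field has exact order $\|t\|^\eta$ at the origin, with $0<\eta<2$, then its graph over a cube almost surely has Hausdorff dimension $d+1-\eta/2$ (Adler 1981, theorem 8.4.1). This gives the dimension. For $\alpha>1$, (3.5) shows that the variogram of the rescaled field converges to $\sum_l\beta_l|t_l|$, which gives the last assertion. □

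**Proof of Proposition 2:** We first find $EV(u)=-\frac12\sum_{i,j}p_ip_jv_n\{u\delta(i-j)\}$. Let $E_0(u)$ be the same expression with $v$ in place of $v_n$. By (A2),

$$E_0(u)=(u\delta)^\alpha\Big\{-\sum_{i,j}p_ip_j\|B(i-j)\|^\alpha+o(1)\Big\}.$$

The constant is positive for $\alpha<2$, because fractional Brownian fields have nonsingular increments.

If $\alpha<1$, then (3.5) gives $EV(u)=E_0(u)+O(\delta)\sim E_0(u)$. If $\alpha>1$, it gives

$$EV(u)=u\delta\sum_l\beta_l\operatorname{var}\Big\{\sum_jp_jW_l(j_l)\Big\}+o(\delta).$$

The $l$th variance is positive unless the $l$th marginal vanishes.

Now let $p$ be balanced, and put $P(\theta)=\sum_jp_je^{ij^T\theta}$. Expanding the product over coordinates, as in Lemma 2, gives $|P(\theta)|\le K\sum_{l<i}|\theta_l\theta_i|$ for bounded $\theta$. Since $a_-\le(a_0)_-+|a_1|$, Lemmas 1 and 2 give

$$EV(u)-E_0(u)=\sum_ka_-(k)|P(2\pi uk/m)|^2=O(\delta^2).$$

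In every case, therefore, $\log_2\{EV(2)/EV(1)\}$ has the stated limit.

It remains to apply Lemma 3 with $\mu(k)=a_+(k)|P(2\pi uk/m)|^2$, noting that $m^d/M$ is bounded. Since $|P(\theta)|\le K\|\theta\|$, we have $|a_1||P|^2=O(\delta^2)$ uniformly. For large $n$, the array $a_0|P|^2$ is the normalized discrete Fourier transform of

$$t\mapsto\sum_{i,j}p_ip_j(\gamma w)\{t+u\delta(i-j)\}.$$

Fix a small $\eta>0$. For $\|t\|\le\eta$ this function is the covariance of the filtered field $X$, so it is $O(\delta^\alpha)$. For $\|t\|>\eta$ it is at most $K_\eta\delta^2$ in modulus, by Taylor's theorem. Hence

$$\max_k\mu(k)\le K\eta^d\delta^\alpha+K_\eta\delta^2.$$

As $\eta$ is arbitrary, this is $o\{EV(u)\}$ in all the cases considered. Thus $V(u)/EV(u)\to1$ in probability. □

**Proof of Proposition 3:** Write $t=(t_1,t')$, and let $g_1=\Delta_1\partial_1f_1$. Choose $k^*$ with $\hat g_1(k^*)\ne0$. Choose a smooth real function $\phi$, supported in $(0,1)^{d-1}$, with $\int\phi(t')\exp(i\pi k^{*T}t'/L)\,dt'\ne0$. For a field $Z$ on (1.1), let $V$ be the mean square first difference of the sequence

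$$t_1\mapsto\delta^{d-1}\sum_{t'}\phi(t')Z(t_1,t').$$

For $Z=X$, the assumptions give

$$EV\le K\delta^{d-1}\Big(\delta^\alpha+\delta^2\sum_{t'\ne0}\|t'\|^{\alpha-2}\Big)=O(\delta^{\alpha+d-1}+\delta^2\log n)=o(\delta),\tag{7.5}$$

where $t'$ runs over grid lags. So $V/\delta\to0$ in probability.

For $Z=Y_n$, the differenced sequence has spectral masses

$$\mu(k_1)=4\sin^2(\pi k_1/m)\sum_{k'}a_+(k)|\Phi(k')|^2,\qquad \Phi(k')=\delta^{d-1}\sum_{t'}\phi(t')e^{i\pi k'^Tt'/L}.$$

The array $\Phi$ is uniformly bounded. The estimate (7.5) also holds with $\gamma w$ in place of $\gamma$. Together with Lemma 1, it gives

$$\sum_k4\sin^2(\pi k_1/m)|a_0(k)||\Phi(k')|^2=o(\delta).$$

By Lemma 2, the contribution of $a_1$ to any one $\mu(k_1)$ is $O(\delta^2)$. Thus $\max\mu=o(\delta)$.

For a lower bound on $EV$, keep only $k'=k^*$, and only those $k_1$ for which the main term of (7.3) is positive. This gives

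$$EV\ge|\Phi(k^*)|^2|\hat g_1(k^*)|/(2m)-o(\delta).$$

By Lemma 3, $V/\delta$ exceeds a positive constant with probability tending to 1. The same holds for $\rho Y_n$, because $\nu_n$ is bounded by Proposition 1. □

**Proof of Proposition 4:** The operators $\Pi_lf=x_l\Delta_lf$ are commuting projections. Expanding the identity operator as $\prod_l\{\Pi_l+(1-\Pi_l)\}$ gives

$$f_1=\sum_S\Big(\prod_{l\in S}x_l\Big)f_S,\qquad f_S=\prod_{l\notin S}(1-\Pi_l)\,\Delta_Sf_1 .$$

Each $f_S$ is a smooth function of the coordinates outside $S$, with $\Delta_lf_S=0$ for $l\notin S$. It vanishes if $|S|>r$, and it is the rescaled $\Delta_S\gamma$ if $|S|=r$. In particular, $\kappa<\infty$ by Lemma 2. We obtain

$$a_1=\sum_{|S|\le r}z_S,\qquad z_S(k)=Df_S(k_{S^c})\prod_{l\in S}\xi(k_l),$$

where $\xi$ is the transform of the function $x$ of one variable.

*Option (a).* Differentiating the Dirichlet kernel gives $\xi(0)=0$ and $\xi(k)=i(-1)^k/\{2m\sin(\pi k/m)\}$ for $k\neq0$. Hence $|\xi(k)|=(2\pi|k|)^{-1}+O(1/m)$. The standard estimate for $\sum_kk^{-1}\cos(2\pi kx)$ then gives, uniformly for $|x|\le\frac12$,

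$$\sum_k|\xi(k)|\cos(2\pi kx)=\pi^{-1}\log\min(m,|x|^{-1})+O(1).\tag{7.6}$$

By Lemma 2,

$$|z_S(k)|\le K\prod_{l\in S}\langle k_l\rangle^{-1}\prod_{l\notin S}\langle k_l\rangle^{-2}.$$

We next show that cancellation among the $z_S$ is negligible. Comparing each term with the largest one gives

$$0\le\sum_S|z_S|-|a_1|\le2\sum_{S\ne S'}|z_Sz_{S'}|^{1/2}\le K\sum_{S\ne S'}\ \prod_{l\in S\cap S'}\langle k_l\rangle^{-1}\prod_{l\notin S\cap S'}\langle k_l\rangle^{-3/2}.\tag{7.7}$$

Here $|S\cap S'|\le r-1$, so the right side has sum $O\{(\log n)^{r-1}\}$ over $I_m$. The same bound holds for $\sum_k|z_S|$ when $|S|<r$, and for $\sum_k|a_0|$. At grid lags, therefore,

$$\Gamma_n(t)=\tfrac12\gamma(t)+\tfrac12\sum_k|a(k)|\cos(2\pi k^Tx)=\tfrac12\sum_{|S|=r}\sum_k|z_S(k)|\cos(2\pi k^Tx)+O\{(\log n)^{r-1}\}.$$

Each inner sum factorizes. The coordinates in $S$ give factors (7.6), and the others give $F_S(t)+O(1/m)$ by Lemma 2. This proves (3.6), and setting $t=0$ gives the rest of part 1.

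If $r=d$ and $t$ is bounded away from zero, one of the logarithms in (3.6) is bounded. So $\Gamma_n(t)/\Gamma_n(0)\to0$, which proves part 2.

For part 3, put $\omega_u(k)=1-\cos(2\pi uk_l/m)\le Kk_l^2/m^2$. By (3.3) and (7.2),

$$EV(u)=\sum_k|a_1|\omega_u+o(1).$$

Summed against $\omega_u$ over $k_l$, the factors $\langle k_l\rangle^{-1}$, $\langle k_l\rangle^{-3/2}$ and $\langle k_l\rangle^{-2}$ give $O(1)$, $O(m^{-1/2})$ and $O(m^{-1})$, respectively. Hence (7.7) contributes $o\{(\log n)^{r-1}\}$. So does every $z_S$ except those with $l\in S$ and $|S|=r$. It follows that

$$EV(u)\sim h_u(\pi^{-1}\log n)^{r-1}\sum_{S\ni l,\ |S|=r}\|\Delta_S\gamma\|_*,\qquad h_u=\frac1{2\pi}\int_0^{2\pi}\frac{1-\cos u\theta}{2\sin(\theta/2)}\,d\theta .\tag{7.8}$$

Direct integration gives $h_1=2/\pi$ and $h_2=8/(3\pi)$, whose ratio is $4/3$. Also $\max_k|a_1|\omega_u=O(1/m)$, and $\max_k|a_0|\omega_u\to0$ by (7.2). Lemma 3 completes the argument.

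*Option (b), with $r=d$.* Omitting the boundary terms does not change $a_0$. Now $\xi(k)=i(-1)^k\cot(\pi k/m)/(2m)$ for $k\neq0$, and (7.6) still holds. In each coordinate, the omission changes the transform of $f_S$ by $\pm m^{-1}$ times its value on a face. Hence

$$|Df_S|\le K\prod_{l\notin S}(\langle k_l\rangle^{-2}+m^{-1}),$$

which has bounded sum. Only one set $S$ has size $d$, and the other $z_S$ have absolute sum $O\{(\log n)^{d-1}\}$. Parts 1 and 2 follow as before, with the triangle inequality in place of (7.7).

In part 3, a set of size less than $d$ contributes $O\{(\log n)^{d-2}\}$, except possibly the complement $S$ of $\{l\}$. For this set $|S|$ is odd, because $d$ is even. Since $f_1(-x)=f_1(x)$, the function $f_S$ is odd in $x_l$. As $\Delta_lf_S=0$, it vanishes at $x_l=\pm\frac12$. The omission therefore has no effect on $Df_S$, and this set contributes $o(1)$.

Thus (7.8) holds with $|\cot(\theta/2)|$ in place of $1/\sin(\theta/2)$. This gives $h_1=1/\pi$ and $h_2=2/\pi$, and Lemma 3 applies as before. □

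**Proof of Proposition 5:** We use a different splitting, which is uniform in $L$:

$$f_0(x)=\sum_{h\in\mathbb Z^d}\gamma\{2L(x+h)\},\qquad f_1(x)=-\sum_{h\ne0}\gamma\{2L(x+h)\}.$$

Again $a=a_0+a_1$ with $a_i=Df_i$. The function $f_1$ is even and smooth on $Q$, and Lemma 2 applies to it with $N\le KL^qe^{-cL^\alpha}$. In particular,

$$NL^dm^{-2}\log^2m=o(\delta^\alpha)\tag{7.9}$$

for any sequence $L\ge1$. The function $f_0$ is periodic and smooth across the boundary of $Q$. Therefore $g_1=\Delta_1\partial_1f_1=4L\,\partial_1\gamma|_{t_1=L}$, and $\|g_1\|_*=4L\beta$.

The Fourier transform $F$ of (4.1) is positive, and $F(\omega)\sim cK_d\|\omega\|^{-d-\alpha}$ as $\|\omega\|\to\infty$, with $K_1=2\Gamma(1+\alpha)\sin(\pi\alpha/2)$ (Blumenthal and Getoor 1960, theorem 2.1). With $\theta=2\pi k/m$, Poisson summation gives

$$0\le a_0(k)=(m\delta)^{-d}\sum_{h\in\mathbb Z^d}F\{(\theta+2\pi h)/\delta\}\le Km^{-d}\delta^\alpha(\delta+\|\theta\|)^{-d-\alpha}.\tag{7.10}$$

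Thus $\nu_n\le\sum_k|a_1|\le KN$. Also $\beta\le KN$, and $\beta\ge|\partial_1\gamma(L,0,\dots,0)|\ge c\alpha e^{-cL^\alpha}$. This proves part 3.

Put $\omega_u=1-\cos u\theta_1$. By (7.10) and Lemma 2, $L^d\max_k|a|\omega_u=O(\delta^2)$. Since $EV(u)\ge v(u\delta,0,\dots,0)\sim2c(u\delta)^\alpha$, Lemma 3 gives $V(u)/EV(u)\to1$ in probability. It remains to evaluate

$$EV(u)=2c(u\delta)^\alpha+2\sum_ka_-\omega_u+o(\delta^\alpha).$$

Since $f_1$ is even and smooth, $\sum_ka_1\omega_u=O(Nm^{-2})$. So (7.4) and (7.9) give

$$2\sum_k(a_1)_-\omega_u=u\beta\delta+o(\delta^\alpha).$$

Since $a_0\ge0$, we also have $0\le(a_1)_--a_-\le\min(a_0,|a_1|)$, and $\sum_ka_0\omega_u=O(\delta^\alpha)$ by (7.10). If $\tau=\infty$, it follows that $EV(u)\sim u\beta\delta$, so $\hat\alpha_p\to1$.

Let $d\ge2$, write $\theta=(\theta_1,\theta')$, and fix $\eta>0$. On $\|\theta'\|>\eta$, the sum of $|a_1|\omega_u$ is at most $K_\eta Nm^{-2}=o(\delta^\alpha)$. On $\|\theta'\|\le\eta$, (7.10) bounds the sum of $a_0\omega_u$ by

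$$K\delta^\alpha\Big\{\int_{[-\pi,\pi]^d,\ \|\theta'\|\le\eta}\|\theta\|^{2-d-\alpha}\,d\theta+o(1)\Big\}.$$

The integral tends to zero with $\eta$, because $\alpha<2$. Hence $\sum_k\min(a_0,|a_1|)\omega_u=o(\delta^\alpha)$, and $EV(u)/(c\delta^\alpha)\to2u^\alpha+u\tau$. This proves parts 1 and 2 for $d\ge2$.

Let $d=1$, so that $g_1=-4L\beta$. By (7.3), (7.9) and (7.10), uniformly for $\eta\le|\theta|\le\pi$,

$$\frac{4m\sin^2(\theta/2)\,a(k)}{c\delta^\alpha}=s(\theta)-2\tau_n(-1)^k+o(1).\tag{7.11}$$

By (7.3), the range $|\theta|<\eta$ contributes at most $K\eta\beta\delta+o(\delta^\alpha)$ to $\sum_ka_-\omega_u$. For $\tau<\infty$, sum the negative part of (7.11), which comes from even $k$, and then let $\eta\to0$. This gives $EV(u)/(c\delta^\alpha)\to2u^\alpha+b_u$, which proves (4.2).

For part 2 we need $s$ to be strictly decreasing on $(0,\pi]$. By scaling, $|\omega|^{-1-\alpha}$ is a positive multiple of $\int_0^\infty y^{-\alpha}\{\omega^{-2}-(\omega^2+y^2)^{-1}\}\,dy$. Summing over $\omega\in\theta+2\pi\mathbb Z$ shows that $s(\theta)$ is a positive multiple of

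$$\int_0^\infty y^{-\alpha}\Big\{1-\frac{\sinh y}{y}\cdot\frac{1-\cos\theta}{\cosh y-\cos\theta}\Big\}\,dy.$$

The integrand is strictly decreasing in $\theta$, as required.

If $\tau\le s(\pi)/2$, then $b_1=b_2=0$ and the limit (4.2) is $\alpha$. If $s(\pi)/2<\tau<\infty$, then $b_1>0$. In this case $(\tau-s/2)_+$ is nondecreasing, while $\sin^2\theta/\sin^2(\theta/2)=4\cos^2(\theta/2)$ is decreasing with mean 2 on $(0,\pi)$. Chebyshev's integral inequality gives $b_2\le2b_1$, so the limit is less than $\alpha$.

Finally, (7.11) shows that the proportion of negative eigenvalues tends to $(2\pi)^{-1}$ times the length of $\{\theta\in(0,\pi):s(\theta)<2\tau\}$. This is zero exactly when $\tau\le s(\pi)/2$. □

**Proof of Proposition 6:** Use the taper as the function $w$ in Lemma 1. The modified procedure then has $a=a_0$, and the first assertion follows from that lemma. Since $w=1$ at all grid lags, (3.3) still holds and gives $v_n(t)=v(t)+O(\|t\|^2)$. In the notation of the proof of Proposition 2, it follows that $EV(u)=E_0(u)+O(\delta^2)$ for every filter. The bound on $\max_k\mu(k)$ given there applies with $a_1=0$ and does not use evenness. Lemma 3 completes the proof. □
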